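# Trust-Region Sequential Quadratic Programming with Persistent Function Noise: The Effect of a Second Ratio Test

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the TR-SQP-STORM method of Fang, Na, Mahoney, and Kolar when the noise in the objective values does not vanish, as happens once batch sizes are capped. For a small radius, the ratio test then behaves like a fair coin. We show that the outcome is decided by the *second* ratio test, which the method performs after a second-order correction. With one test and Gaussian noise, the mean squared KKT residual after $k$ iterations is at least of order $k^{-1/2}$, on every problem and from every non-stationary starting point. With two tests, on strict saddle problems, it decreases *geometrically* to a floor set by the gradient noise alone. The function noise may have any fixed size, needs no moments, and is unknown to the method. With at most $N$ samples per estimate, the method reaches second-order stationarity of order $N^{-1/2}$ on these problems in $O(\log N)$ iterations, where the existing general analysis gives accuracy $N^{-1/6}$. On general nonconvex problems, a first-order variant with two tests needs $O(\epsilon^{-2})$ iterations and $O(\epsilon^{-4})$ samples, while with one test it can need order $\epsilon^{-4}$ iterations.

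## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d} f(x)\qquad\text{s.t.}\qquad c(x)=0,\tag{1}$$

where $c:\mathbb R^d\to\mathbb R^m$, $1\le m<d$, is known exactly, while $f$ and its derivatives are observed with noise. Fang et al. (2024) proposed a trust-region sequential quadratic programming (SQP) method for (1), called TR-SQP-STORM, with first- and second-order guarantees. Their second-order theory requires objective values of accuracy $O(\Delta_k^3)$, where the radius $\Delta_k$ tends to zero. This costs order $\Delta_k^{-6}$ samples per iteration. Their implementation caps each batch at $10^4$ samples.

We ask what the method does after such a cap takes effect. If the noise dominates the change in the merit function, the ratio test only compares two noise values and passes with probability about $1/2$. The radius is multiplied or divided by the same factor, so $\log\Delta_k$ resembles a simple random walk, whose excursions have infinite mean length.

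The second-order method has a feature that changes this. After a rejection, it adds a second-order correction (SOC) to the step, estimates $f$ at the new trial point, and tests again *against the old estimate at the current iterate*. Both tests fail only when that old estimate is the smallest of three noise values. The acceptance probability is therefore about $2/3$. We prove that this feature, introduced to handle constraint curvature, makes the method tolerant of noise.

**(a) Function noise creates no accuracy floor.** Suppose the second test is always available, the problem has the strict saddle property, and the derivative estimates are reasonably accurate. Let $\chi_k$ be the KKT residual plus the negative curvature, and let $\sigma$ be the irreducible gradient error. For function noise of any fixed size,

$$\mathbb E[\chi_k^2]\le C(\theta^k+\sigma^2)\qquad\text{for some }\theta<1$$

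(Theorem 4.10). If $\sigma=0$, one evaluation of $f$ per point, with additive Cauchy noise for example, suffices for linear convergence to a local minimizer. With capped batches, the sample complexity is $O(\epsilon^{-2}\log(1/\epsilon))$, which is optimal up to the logarithm.

**(b) First-order guarantees need no strict saddle property.** If eigen steps are switched off and the function noise is below a constant, then on general nonconvex problems the expected number of iterations to reach any accuracy $\epsilon\ge C\sigma$ is $O(\epsilon^{-2})$ (Theorem 4.9).

**(c) Both statements fail with one test.** Under Gaussian function noise of any positive variance, the mean squared KKT residual is at least of order $k^{-1/2}$, and the expected number of iterations is infinite (Theorem 5.2). On some problems, even the median number of iterations rises from $O(\epsilon^{-2})$ to at least order $\epsilon^{-4}$ (Theorem 5.3).

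The count of $2/3$ does not by itself prove (a) or (b), because the Maratos effect interferes twice. Near a saddle point, it can make the first test useless. Near a minimizer, noise lets uncorrected steps through, and these can increase the method's merit function. Lemmas 4.4 and 4.8 resolve these two difficulties.

### 1.1 Literature review

Trust-region methods with random models were analyzed by Bandeira et al. (2014), Chen et al. (2018), and Blanchet et al. (2019). From this line of work we take the view of $\log\Delta_k$ as a random walk. There, function values are exact or become accurate as the radius shrinks.

For non-vanishing function noise of level $\epsilon_f$, the standard remedy is to add a multiple of $\epsilon_f$ to the acceptance test (Sun and Nocedal, 2023; Cao et al., 2023; Berahas et al., 2025; Scheinberg and Xie, 2025). The work closest to ours is Fang et al. (2025), which applies this remedy to trust-region SQP. With gradient and Hessian noise levels $\epsilon_g$ and $\epsilon_h$, it reaches first-order accuracy $O(\epsilon_f^{1/2}+\epsilon_g)$ and second-order accuracy $O(\epsilon_f^{1/3}+\epsilon_g^{1/2}+\epsilon_h)$. The corresponding sample complexities are $O(\epsilon^{-6})$ and $O(\epsilon^{-9})$. For unconstrained first-order stationarity, Ha et al. (2026) obtain $\tilde O(\epsilon^{-4.5})$ samples without common random numbers and $\tilde O(\epsilon^{-3.5})$ with them.

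Our floor is $O(\epsilon_g)$, and we use neither a relaxed test nor common random numbers. In exchange, we need function errors that are independent within an iteration and moderately accurate Hessians, and our second-order results need the strict saddle property. Relaxed tests also cover adversarial errors, which we do not. Methods that never evaluate $f$ (Gratton and Toint, 2026; Wang et al., 2026) avoid function noise by giving up the ratio test.

Success probabilities of $1/2$ or less can also be offset by unequal expansion and contraction factors (Gratton et al., 2018; Scheinberg and Xie, 2025). Ding et al. (2025) use a test that accepts good steps with probability at least $1/2$, with sample sizes that grow as the step shrinks. We know of no earlier analysis of the statistical effect of the SOC test.

### 1.2 Notation

Norms are Euclidean or operator norms. Let $g=\nabla f$ and $G=\nabla c$. Let $P$ be the orthogonal projector onto $\ker G$, and let the columns of $Z$ be an orthonormal basis of $\ker G$. With $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$, define the following functions of $x$:

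$$\lambda=-(GG^T)^{-1}Gg,\qquad H=\nabla_x^2\mathcal L(x,\lambda(x)),\qquad K=\|(Pg,c)\|,\qquad \tau=\lambda_{\min}(Z^THZ).$$

Thus $K$ is the KKT residual, and $\tau^+=\max\{-\tau,0\}$ is the negative curvature. A subscript $k$ means evaluation at $x_k$. A bar means that $g_k$ and $\nabla^2f_k$ are replaced by their estimates.

### 1.3 Structure of the paper

Section 2 recalls the steps, and Section 3 gives the method and the noise model. Section 4 analyzes two tests, and Section 5 analyzes one. Section 6 concludes.

## 2 Preliminaries

The steps are those of Fang et al. (2024). A trial step has the form $s_k=w_k+t_k$, where

$$w_k=\bar\gamma_kv_k,\quad v_k=-G_k^T(G_kG_k^T)^{-1}c_k,\quad \bar\gamma_k\in[0,1],\quad G_kt_k=0,\quad\|s_k\|\le\Delta_k.$$

For a **gradient step**, let $(\breve\Delta_k,\tilde\Delta_k)$ be the vector of length $\Delta_k$ in the direction of $(\|c_k\|/\|G_k\|,\ \|P_k\bar g_k\|/\|\bar H_k\|)$. Then $\bar\gamma_k=\min\{\breve\Delta_k/\|v_k\|,1\}$, with $\bar\gamma_k=1$ if $c_k=0$. Writing $b_k=\|P_k(\bar g_k+\bar H_kw_k)\|$, the tangential part satisfies $\|t_k\|\le\tilde\Delta_k$ and

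$$m_k:=(\bar g_k+\bar H_kw_k)^Tt_k+\tfrac12t_k^T\bar H_kt_k\le-\tfrac{\kappa_{fcd}}2\,b_k\min\{\tilde\Delta_k,\ b_k/\|\bar H_k\|\}.\tag{2}$$

An **eigen step** takes $t_k$ along a direction of negative curvature. We will use only its general form and condition (4) below.

The **SOC step** is $d_k=-G_k^T(G_kG_k^T)^{-1}\{c(x_k+s_k)-c_k-G_ks_k\}$. The two trial points are

$$y_k^1=x_k+s_k,\qquad y_k^2=x_k+s_k+d_k.$$

## 3 Trust-Region SQP with Persistent Noise

### 3.1 Algorithm

The parameters are $\eta\in(0,1)$, $\kappa_{fcd}\in(0,1]$, $\gamma>1$, $0<\Delta_0<\Delta_{\max}$, $r>0$, an initial merit parameter $\bar\mu_{-1}>0$, and $\alpha\in\{0,1\}$. The merit function is $\phi_\mu=f+\mu\|c\|$. Iteration $k$ of TR-SQP-STORM runs as follows.

**Step 1.** Estimate the gradient. If $\alpha=1$, estimate the Hessian and form $\bar H_k$ and $\bar\tau_k^+$. If $\alpha=0$, take any $\bar H_k$ and set $\bar\tau_k^+=0$. Set $\bar\mu_k=\bar\mu_{k-1}$.

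**Step 2.** The iteration ends as unsuccessful unless

$$\max\{\bar K_k/\max\{1,\|\bar H_k\|\},\ \bar\tau_k^+\}\ge\eta\Delta_k.\tag{3}$$

Let $A_k^g=\bar K_k\min\{\Delta_k,\bar K_k/\|\bar H_k\|\}$ and $A_k^e=\bar\tau_k^+\Delta_k(\Delta_k+\|c_k\|)$. Compute a gradient step if $A_k^g\ge A_k^e$, and an eigen step otherwise.

**Step 3.** Increase $\bar\mu_k$ by a fixed factor until

$$\mathrm{Pred}_k:=\bar g_k^Ts_k+\tfrac12s_k^T\bar H_ks_k-\bar\mu_k\bar\gamma_k\|c_k\|\le-\tfrac{\kappa_{fcd}}2\max\{A_k^g,A_k^e\}.\tag{4}$$

**Step 4.** Estimate $f(x_k)$ once. Test $i\in\{1,2\}$ passes if

$$\bar f(y_k^i)-\bar f(x_k)+\bar\mu_k(\|c(y_k^i)\|-\|c_k\|)\le\eta\,\mathrm{Pred}_k.\tag{5}$$

Run test 1. If it fails, $\alpha=1$, and $\|c_k\|\le r$, run test 2. If test $i$ passes, the iteration is successful, $x_{k+1}=y_k^i$, and $\Delta_{k+1}=\min\{\gamma\Delta_k,\Delta_{\max}\}$.

An unsuccessful iteration sets $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/\gamma$. We omit the reliability parameter, which only affects batch sizes.

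Let $\mathcal S_k$ be the event of success. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on the history before iteration $k$, and $\mathcal F_{k-0.5}$ for the history up to the end of Step 3.

### 3.2 Random models

Put $E_k^g=\|\bar g_k-g_k\|$ and $E_k^h=\|\bar\nabla^2f_k-\nabla^2f_k\|$. For the analysis, all three function estimates are drawn whether or not they are used, with $y_k^i=x_k$ if (3) fails.

**Assumption 3.1.** There are constants $0\le\sigma\le\varsigma\le\omega\le1$, with $\omega>0$, such that the following hold for all $k$.

(i) $\mathbb E_k[E_k^g]\le\sigma+\omega\Delta_k$ and $\mathbb E_k[E_k^h]\le\omega$.

(ii) The errors of $\bar f(x_k),\bar f(y_k^1),\bar f(y_k^2)$ are $\zeta_k^0,\ \zeta_k^1+e_k^1,\ \zeta_k^2+e_k^2$. Conditionally on $\mathcal F_{k-0.5}$, the variables $\zeta_k^0,\zeta_k^1,\zeta_k^2$ are i.i.d., and

$$\mathbb E|e_k^i|\le\varsigma\Delta_k+\omega\Delta_k^2,\qquad\mathbb P(|\zeta_k^1-\zeta_k^0|<\varsigma^{3/2})\le\omega.$$

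The constant $\omega$ will be small but independent of the target accuracy. The terms $e_k^i$ let the noise law depend on the point. Additive i.i.d. noise satisfies (ii) for every law if $\varsigma=0$, and for every atomless law if $\varsigma$ is small.

Assumption 3.1 puts no upper bound on the function noise. Where we need one, we require

$$\mathbb P(|\zeta_k^1-\zeta_k^0|>\omega\mid\mathcal F_{k-0.5})\le\omega\quad\text{for all }k.\tag{6}$$

## 4 Convergence Analysis

**Assumption 4.1.** The iterates and trial points lie in an open convex set $\Omega$, on which $f\ge f_{\inf}$ and the second derivatives of $f$ and $c$ are bounded and Lipschitz. The iterates lie in a deterministic set $\mathcal X\subset\Omega$ on which $g$, $G$, and $(GG^T)^{-1}$ are bounded and $\|c\|\le\kappa_c$. Moreover, $1/\kappa_B\le\|\bar H_k\|\le\kappa_B$ and $\bar\mu_k\le\hat\mu$ for constants $\kappa_B$ and $\hat\mu$.

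These conditions are taken from Fang et al. (2024, Section 4). Their Section 4.3 derives the bound on $\bar\mu_k$ from the other conditions when the gradient errors are bounded.

**Assumption 4.2.** The second test is always available, that is, $\alpha=1$ and $r\ge\kappa_c$. One of the following also holds.

(I) There is $\beta\in(0,1]$ such that each $x\in\mathcal X$ has $K(x)\ge\beta$ or $|\tau(x)|\ge\beta$. We set $\chi=K+\tau^+$.

(II) The method is run with $\bar\tau_k^+$ replaced by $0$. We set $\chi=K$ and $\beta=1$.

Setting (I) is the unmodified method on a strict saddle problem (cf. Ge et al., 2015). On a compact $\mathcal X$, it holds whenever the reduced Hessian is nonsingular at every KKT point. Setting (II) adds no condition on the problem. It differs from the method with $\alpha=0$ and estimated Hessians only by the second test.

Assumptions 3.1, 4.1, and 4.2 are in force throughout this section. The letter $C$ and the symbol $O(\cdot)$ denote constants that may depend on the bounds in Assumptions 4.1 and 4.2, the dimensions, the parameters of the method, and $f(x_0)-f_{\inf}$. They never depend on $k,\sigma,\varsigma$, or $\omega$. We often drop the index $k$ in proofs.

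### 4.1 Fundamental lemmas

The functions $\lambda$, $P$, $H$, $K$, and $\tau^+=-\lambda_{\min}(PHP)$ are bounded and Lipschitz on $\mathcal X$, and hence so is $\chi$. The definitions also give

$$|\bar K_k-K_k|\le E_k^g,\qquad|\bar\tau_k-\tau_k|\le\|\bar H_k-H_k\|\le C(E_k^g+E_k^h).\tag{7}$$

We first restate the model error bounds of Fang et al. (2024) with the estimation errors kept explicit. Let $R_k^i=\phi_{\bar\mu_k}(y_k^i)-\phi_{\bar\mu_k}(x_k)-\mathrm{Pred}_k$.

**Lemma 4.3.** If (3) holds, then $\|d_k\|\le C\Delta_k^2$ and, for $i=1,2$,

$$c(y_k^i)=(1-\bar\gamma_k)c_k+O(\Delta_k^{i+1}),\qquad\mathcal L(y_k^i,\lambda_k)-\mathcal L(x_k,\lambda_k)=g_k^Tt_k+\tfrac12s_k^TH_ks_k+O(\Delta_k^3).\tag{8}$$

Moreover, for a constant $C_0$,

$$R_k^i\le C_0(E_k^g\Delta_k+\Delta_k^2),\qquad R_k^2\le C_0(E_k^g\Delta_k+E_k^h\Delta_k^2+\Delta_k^3).\tag{9}$$

*Proof.* Taylor's theorem gives $c(y^1)=c+Gs+O(\Delta^2)$, so $d=O(\Delta^2)$. Then $c(y^2)=c(y^1)+Gd+O(\Delta^3)=c+Gs+O(\Delta^3)$. Since $Gs=-\bar\gamma c$, the first expansion follows. The second holds because $\nabla_x\mathcal L(x_k,\lambda_k)=Pg$ and $Pw=Pd=0$.

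Since $-\lambda^TGs=g^Tw$, (8) yields $f(y^2)-f(x)=g^Ts+\frac12s^THs+O(\Delta^3)$. Also, $f(y^1)-f(x)=g^Ts+O(\Delta^2)$. Now (9) follows from (7), (8), and the bounds on $\bar H$, $H$, and $\bar\mu$. ∎

Near a saddle point, the predicted reduction is of order $\Delta_k^2$, and $R_k^1$ can be a large multiple of it. Test 1 is then biased against acceptance, while test 2 is only slightly favorable. The next lemma shows that the pair still beats a fair coin, uniformly over noise laws and scales.

**Lemma 4.4.** Let $\zeta^0,\zeta^1,\zeta^2$ be i.i.d., and put $p(u)=\mathbb P(|\zeta^1-\zeta^0|<u)$. Let $A\ge1$ be an integer and $p_A=1/(24(4A+3))$. If $t>0$, $\vartheta\ge0$, and $p(\vartheta)\le p_A$, then

$$\mathbb P\big(\zeta^1-\zeta^0\le-At-\vartheta\ \text{ or }\ \zeta^2-\zeta^0\le t-\vartheta\big)\ge\tfrac12+\tfrac{p_A}2.$$

*Proof.* Partition the line into half-open intervals of length $u>0$, with masses $q_i$. Then $p(u)\ge\sum_iq_i^2$. For every integer $j\ge1$, it follows that

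$$p(ju)\le\sum_{|i-l|\le j}q_iq_l\le(2j+1)p(u).\tag{10}$$

This is a weak form of an inequality of Alon and Yuster (1995).

Take $u=\max\{t/2,\vartheta\}$. By symmetry, $\zeta^0$ is strictly smaller than both other variables with probability at most $1/3$. Since $At+\vartheta\le(2A+1)u$, the probability in the statement is at least

$$\tfrac23-p(At+\vartheta)-p(\vartheta)\ge\tfrac23-2(4A+3)p(u).$$

If $p(u)\le p_A$, this is at least $7/12$, which suffices. Otherwise $u\neq\vartheta$, so $u=t/2<t-\vartheta$. As $\zeta^2-\zeta^0$ is symmetric, the second event alone then has probability at least $\frac12+\frac12p(u)$. ∎

**Lemma 4.5.** There are constants $C_*,\rho_1,\omega_1>0$ and $\pi>1/2$ with the following property. Put $\hat\chi_k=\max\{\chi_k-C_*\sigma,0\}$. If $\omega\le\omega_1$ and $\Delta_k\le\rho_1\hat\chi_k$, then $\gamma\Delta_k\le\Delta_{\max}$ and $\mathbb P_k(\mathcal S_k)\ge\pi$.

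*Proof.* Let $t=(1-\eta)\kappa_{fcd}\beta\Delta^2/8$ and $A=\lceil C_0\Delta^2/t\rceil$, which is a constant. Set $\Lambda=16/p_A$ and $C_*=8\Lambda$. Below we take $\rho_1$ and $\omega_1\le p_A$ sufficiently small. Since $\chi$ is bounded, this makes $\Delta$ as small as needed.

By Markov's inequality, with probability at least $1-4/\Lambda$,

$$E^g\le\Lambda(\sigma+\omega\Delta),\qquad E^h\le\Lambda\omega,\qquad|e^1|,|e^2|\le\Lambda(\varsigma\Delta+\omega\Delta^2).$$

We work on this event. By Assumption 4.2, either $K\ge\chi/2$, or we are in Setting (I) and $\tau^+\ge\beta$. In the first case, $E^g\le\chi/4$, so $\bar K\ge\chi/4\ge\kappa_B\Delta$. In the second case, (7) gives $\bar\tau^+\ge\beta/2\ge\eta\Delta$. In both cases (3) holds, and (4) gives $(1-\eta)|\mathrm{Pred}|\ge2t$.

Test $i$ passes exactly when $\zeta^i-\zeta^0\le(1-\eta)|\mathrm{Pred}|-R^i-e^i$. For a constant $B$ depending on $\Lambda$,

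$$C_0(E^g\Delta+E^h\Delta^2+\Delta^3)+|e^i|\le B(\varsigma\Delta+\omega\Delta^2+\Delta^3)\le\varsigma^{3/2}+t.$$

The last step uses $B\varsigma\Delta\le\varsigma^{3/2}+B^3\Delta^3$ and the smallness of $\omega$ and $\Delta$. By (9), test 1 passes if $\zeta^1-\zeta^0\le-At-\varsigma^{3/2}$, and test 2 passes if $\zeta^2-\zeta^0\le t-\varsigma^{3/2}$. Lemma 4.4 and a union bound give the claim with $\pi=\frac12+\frac{p_A}4$. ∎

We now turn this bias into a drift. As in the analysis of evolution strategies by Akimoto et al. (2018), the potential penalizes radii that are too small as well as too large.

**Lemma 4.6.** There are constants $a,\rho_0,\kappa_1\in(0,1)$ and $C_1$ such that, if $\omega\le\omega_1$, the quantity

$$W_k=\Delta_k^2+(\rho_0\hat\chi_k)^{2+a}\Delta_k^{-a}$$

satisfies

$$\Delta_k^2+\chi_k^2\le C(W_k+\sigma^2),\tag{11}$$

$$\mathbb E_k[W_{k+1}]\le(1-\kappa_1)W_k+C_1\Delta_k^2\,\mathbb P_k(\mathcal S_k).\tag{12}$$

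*Proof.* Since $\pi>1/2$, a small $a>0$ gives $\theta_0:=\pi\gamma^{-a}+(1-\pi)\gamma^a<1$. Choose $z_0>0$ small, with $\gamma^{-2}+\gamma^az_0^{2+a}<1$, and let $\rho_0=\rho_1z_0$. Writing $z=\rho_0\hat\chi/\Delta$, we have $W_k=\Delta^2(1+z^{2+a})$. Since $z^2\le1+z^{2+a}$, (11) follows.

On failure, $W_{k+1}=\Delta^2(\gamma^{-2}+\gamma^az^{2+a})$. On success, the Lipschitz continuity of $\chi$ gives

$$W_{k+1}\le\Delta^2\big(\gamma^2+(\Delta_k/\Delta_{k+1})^a(z+C)^{2+a}\big).$$

If $z\le z_0$, these two bounds give (12). If $z>z_0$, Lemma 4.5 applies, so $\mathbb P_k(\mathcal S_k)\ge\pi$ and $\Delta_{k+1}=\gamma\Delta_k$ on success. Using $(z+C)^{2+a}\le\theta_0^{-1/2}z^{2+a}+C'$, we obtain

$$\mathbb E_k[W_{k+1}]\le\Delta^2\big(\gamma^{-2}+\theta_0^{1/2}z^{2+a}+(\gamma^2+C')\mathbb P_k(\mathcal S_k)\big),$$

which again gives (12). ∎

The last term of (12) must be offset by progress in successful iterations. The merit function cannot supply it, since a step accepted by chance may increase $\phi_{\bar\mu_k}$ by order $\Delta_k^2$. For short steps we use instead the smooth penalty function of Fletcher (1970), a classical remedy for the Maratos effect (Powell and Yuan, 1990):

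$$\Psi(x)=f(x)+\lambda(x)^Tc(x)+M\|c(x)\|^2.$$

It enters only the analysis.

**Lemma 4.7.** There are $M_0\ge1$ and $\kappa_0>0$ such that the following holds for every $M\ge M_0$. If iteration $k$ is successful, $\bar\tau_k^+=0$, and $\Delta_k\le1/M$, then

$$\Psi(x_{k+1})-\Psi(x_k)\le-\kappa_0\Delta_k^2+C(E_k^g\Delta_k+E_k^h\Delta_k^2+\Delta_k^3).$$

*Proof.* The step is a gradient step, and (3) gives $\bar K\ge\eta\Delta$. The radius decomposition and the two-sided bounds on $\|G\|$ and $\|\bar H\|$ imply

$$\bar\gamma\ge\frac{\Delta}{C\bar K},\qquad\tilde\Delta\ge\frac{\|P\bar g\|\Delta}{C\bar K},\qquad\|w\|\le\min\{\Delta,C\|c\|\}.$$

The increment of $\Psi$ is

$$[\mathcal L(x_{k+1},\lambda_k)-\mathcal L(x_k,\lambda_k)]+(\lambda_{k+1}-\lambda_k)^Tc_{k+1}+M(\|c_{k+1}\|^2-\|c_k\|^2).$$

By (7) and (8), the first term is $m_k+\frac12w^T\bar Hw+O(E^g\Delta+E^h\Delta^2+\Delta^3)$, and the second is $O(\|c\|\Delta+\Delta^3)$. The third is at most $-M\bar\gamma\|c\|^2+CM(\|c\|\Delta^2+\Delta^4)$. Since $M\Delta\le1$, the increment is at most the stated error term plus

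$$\Xi=m_k+C_2\|c\|\Delta-M\bar\gamma\|c\|^2,$$

where $C_2$ does not depend on $M$.

Suppose $\|c\|\le a_0\bar K$ for a small constant $a_0$. Then $\|P\bar g\|$ and $b_k$ are both at least $\bar K/2$. So (2) gives $m_k\le-a_1\bar K\Delta$, with $a_1>0$ independent of $a_0$. Taking $a_0\le a_1/(2C_2)$ yields $\Xi\le-a_1\bar K\Delta/2$.

If instead $\|c\|>a_0\bar K$, then $m_k\le0$ gives $\Xi\le(C_2-Ma_0^2/C)\bar K\Delta\le-\bar K\Delta$ for large $M_0$. In both cases, $\bar K\ge\eta\Delta$ completes the proof. ∎

Long steps are controlled only by the ratio test, and they may increase $\Psi$. We therefore clip $\Psi$ to a narrow band around the merit function:

$$V_\mu=\operatorname{median}\{\phi_\mu-\delta,\ \Psi,\ \phi_\mu+\delta\},\qquad D_k=V_{\bar\mu_k}(x_{k+1})-V_{\bar\mu_k}(x_k).$$

**Lemma 4.8.** Fix $M\ge M_0$. There are constants $\delta,\nu,\kappa_3,\Delta_*>0$ and $\omega_*\in(0,\omega_1]$ such that, for $\omega\le\omega_*$,

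$$\mathbb E_k[D_k+\nu(W_{k+1}-W_k)]\le-\kappa_3W_k+C\sigma^2\tag{13}$$

whenever $\Delta_k\le\Delta_*$. Under (6), inequality (13) holds for every value of $\Delta_k$.

*Proof.* We will find $\kappa_2>0$ such that, for every $\varepsilon>0$, suitable $\delta,\Delta_*,\omega_*$ give

$$\mathbb E_k[D_k+\kappa_2\Delta^2\mathbf 1_{\mathcal S_k}]\le\varepsilon(\Delta^2+\chi^2)+C_\varepsilon\sigma^2.\tag{14}$$

Then (13) follows from (11) and (12), with $\nu=\kappa_2/C_1$ and $\varepsilon$ small.

Let $D^\phi$ and $D^\Psi$ be the increments of $\phi_{\bar\mu_k}$ and $\Psi$ from $x_k$ to $x_{k+1}$. The median is monotone in each argument and commutes with adding a constant. Together with (8) and (9), this gives

$$D_k\le\max\{D^\phi,D^\Psi\}\le C\Delta(\chi+\Delta+E^g),\qquad D_k\le D^\phi+2\delta,\tag{15}$$

where $C$ does not depend on $\delta$.

To define $\kappa_2$, suppose that (3) holds and that the errors in (7) are at most $\beta/2$. If $\bar\tau^+=0$, then $\bar K\ge\eta\Delta$. If $\bar\tau^+>0$, then we are in Setting (I) and $\tau<\beta$, so $\bar K\ge\beta/2$ or $\bar\tau^+\ge\beta/2$. In each case, (4) and $\Delta\le\Delta_{\max}$ give

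$$\eta|\mathrm{Pred}|\ge2\kappa_2\Delta^2\tag{16}$$

for a constant $\kappa_2$, which we take to be at most $\kappa_0/2$.

**Case 1: $\Delta\le\rho\chi$,** where $\rho\in(0,1)$ is to be chosen. By (15), the left side of (14) is at most $C\rho(\chi^2+\sigma^2)$. Fix $\rho$ with $C\rho\le\varepsilon$.

**Case 2: $\Delta>\rho\chi$.** We choose constants in the following order.

- Take $\Delta^*\le\min\{1/M,\rho\beta\}$ with $C\Delta^*\le\kappa_0/4$, where $C$ is the constant of Lemma 4.7. Set $\delta=\kappa_2(\Delta^*)^2/4$.
- Take $\Delta_*\le\Delta^*$ so small that $\Delta\le\Delta_*$ implies $|\phi_{\bar\mu_k}-\Psi|\le\delta$ at $x_k$ and $x_{k+1}$. This is possible because $\|c_k\|,\|c_{k+1}\|\le C\Delta/\rho$ in this case.
- Take $\varepsilon'\le\min\{1,\kappa_2\Delta_*^2/4\}$ so small that $E^g\le\varepsilon'\Delta$ and $E^h\le\varepsilon'$ have two consequences: the errors in (7) are at most $\beta/2$, and $C(E^g\Delta+E^h\Delta^2)\le\kappa_0\Delta^2/4$ in Lemma 4.7.

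Let $\mathcal G$ be the event that $E^g\le\varepsilon'\Delta$ and $E^h\le\varepsilon'$. If $\Delta>\Delta_*$, let $\mathcal G$ also require $|\zeta^i-\zeta^0|\le\varepsilon'$ and $|e^i|\le\varepsilon'$ for $i=1,2$.

Two facts hold on $\mathcal G\cap\mathcal S_k$. If $\Delta>\Delta_*$, then (5) and (16) give $D^\phi\le-2\kappa_2\Delta^2+2\varepsilon'\le-\frac32\kappa_2\Delta^2$. If $\Delta\le\Delta^*$, then $\chi<\beta$, so $\bar\tau^+=0$ by Assumption 4.2, and Lemma 4.7 gives $D^\Psi\le-\kappa_2\Delta^2$.

It follows that $D_k\le-\kappa_2\Delta^2$ on $\mathcal G\cap\mathcal S_k$, by using

- $D_k\le D^\phi+2\delta$ when $\Delta>\Delta^*$;
- $D_k\le\max\{D^\phi,D^\Psi\}$ when $\Delta_*<\Delta\le\Delta^*$;
- $D_k=D^\Psi$ when $\Delta\le\Delta_*$.

Off $\mathcal S_k$ we have $D_k=0$. Hence only $\mathcal G^c$ can contribute positively to (14). For $\omega\le\varepsilon'$, Markov's inequality gives

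$$\mathbb P_k(\mathcal G^c)\le\frac{\sigma}{\varepsilon'\Delta}+\frac{C\omega}{\varepsilon'},$$

where (6) is used only when $\Delta>\Delta_*$. By (15), the left side of (14) is at most

$$C\rho^{-1}\Delta^2\,\mathbb P_k(\mathcal G^c)+C\Delta\,\mathbb E_k[E^g]\le C'_\varepsilon(\sigma\Delta+\omega\Delta^2).$$

Young's inequality and a small $\omega_*$ give (14). ∎

### 4.2 Global convergence

Let $T_\epsilon=\inf\{k:\chi_k\le\epsilon\}$.

**Theorem 4.9 (Global complexity).** If $\omega\le\omega_*$ and (6) holds, then

$$\frac1n\sum_{k<n}\mathbb E[\chi_k^2]\le C\Big(\frac1n+\sigma^2\Big)\quad\text{for all }n\ge1,\qquad\mathbb E[T_\epsilon]\le C\epsilon^{-2}\quad\text{for all }\epsilon>C\sigma.$$

In particular, if $\sigma=0$, then $\chi_k\to0$ almost surely.

*Proof.* Define the nonnegative potential

$$\Phi_k=V_{\bar\mu_{k-1}}(x_k)-f_{\inf}+\delta+\kappa_c(\hat\mu-\bar\mu_{k-1})+\nu W_k.$$

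Each $\Phi_k$ is bounded, since $\Delta_k\ge\Delta_0\gamma^{-k}$ and the steps are bounded. The map $\mu\mapsto V_\mu(x_k)$ is $\kappa_c$-Lipschitz, and $\bar\mu_k$ is nondecreasing. So (13) gives

$$\mathbb E_k[\Phi_{k+1}]\le\Phi_k-\kappa_3W_k+C\sigma^2.\tag{17}$$

Summing and using (11) proves the first bound. If $k<T_\epsilon$ and $\epsilon>C\sigma$ with $C$ large, then the drift in (17) is at most $-\epsilon^2/C$. Optional stopping proves the second bound. If $\sigma=0$, then $\sum_k\chi_k^2$ has finite mean. ∎

On strict saddle problems the rate is linear, and (6) can be dropped.

**Theorem 4.10 (Linear convergence at any noise level).** Consider Setting (I) with $\mathcal X$ compact. Let $\Sigma>0$ be arbitrary, and suppose that $\mathbb P(|\zeta_k^0|\le\Sigma\mid\mathcal F_{k-0.5})\ge1/2$ for all $k$. There are $\omega_\Sigma>0$, $\theta\in(0,1)$, and $C$, depending also on the problem, $\mathcal X$, and $\Sigma$, such that $\omega\le\omega_\Sigma$ implies

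$$\mathbb E[\chi_k^2+\Delta_k^2]\le C(\theta^k+\sigma^2)\qquad\text{for all }k.$$

If $\sigma=0$, then almost surely $x_k$ converges R-linearly to a strict local minimizer of (1).

*Proof.* We combine a local contraction with a positive probability of reaching the region where it holds. This is the pattern of Harris' theorem (Hairer and Mattingly, 2011).

**Part 1: local contraction.** Let $x^*\in\mathcal X$ satisfy $\chi(x^*)=0$. Then $\tau(x^*)\ge\beta$, so $x^*$ is a strict local minimizer with a nonsingular KKT matrix. Hence $\|x-x^*\|\le CK(x)$ near $x^*$. By compactness, there are finitely many such points.

With $h=x-x^*$, Taylor's theorem and $\tau(x^*)\ge\beta$ give

$$\Psi(x)-f(x^*)\ge\tfrac\beta2\|h\|^2-C\|h\|\|G(x^*)h\|+M\|G(x^*)h\|^2-o(\|h\|^2),$$

where $C$ does not depend on $M$. Fix $M\ge M_0$ so large that, near each $x^*$, the difference $\Psi(x)-f(x^*)$ lies between two positive multiples of $\|h\|^2$. Apply Lemma 4.8 with this $M$. Then choose disjoint open balls around the points $x^*$ on which these estimates hold and $V_\mu=\Psi$ for all $\mu\in[0,\hat\mu]$.

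Let $U_k=\Psi(x_k)-f(x^*)+\nu W_k$ if $x_k$ lies in the ball around $x^*$, and $U_k=\infty$ if it lies in no ball. Choose $u_0>0$ so small that $U_k<u_0$ forces $\Delta_k\le\Delta_*$ and keeps $x_{k+1}$ in the same ball. Put $Y_k=\min\{U_k,u_0\}$. Since $\chi$ is bounded away from zero outside the balls, (11) gives

$$\Delta_k^2/C\le Y_k\le C(W_k+\sigma^2).\tag{18}$$

By (13) and (18), there is $\kappa_4\in(0,1)$ such that

$$\mathbb E_k[Y_{k+1}]\le Y_k-\kappa_4Y_k\mathbf 1_{\{Y_k<u_0\}}+C\sigma^2.\tag{19}$$

When $Y_k=u_0$, this holds trivially.

**Part 2: reaching a ball.** We claim that, for every $R>0$ and every sufficiently large $n$, there is $q>0$ such that

$$W_k\le R\quad\Longrightarrow\quad\mathbb P_k\Big(\min_{0\le j<n}Y_{k+j}\le u_0/2\Big)\ge q.\tag{20}$$

Split $[-\Sigma,\Sigma]$ into $J=\lceil2\Sigma/\omega_*\rceil$ intervals of equal length, and put $p=1/(2J)$. In each iteration, some interval has conditional mass at least $p$ under the law of $\zeta^0$. Select the first such interval. Let $\tilde{\mathbb P}$ be the law of the process in which, in each of the iterations $k,\dots,k+n-1$, the function errors are drawn conditionally on $\zeta^0,\zeta^1,\zeta^2$ all lying in the selected interval. Then $\mathbb P_k\ge p^{3n}\tilde{\mathbb P}_k$ as measures.

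Under $\tilde{\mathbb P}$, the three variables are still conditionally i.i.d., and they differ by at most $\omega_*$. The bounds on $\mathbb E|e^i|$ grow by a factor of at most $p^{-3}$. With $\tilde\varsigma=p^{-3}\varsigma$, inequality (10) bounds the conditional probability of $|\zeta^1-\zeta^0|<\tilde\varsigma^{3/2}$ by $p^{-2}(2\lceil p^{-9/2}\rceil+1)\omega$. Thus, for small $\omega_\Sigma$, these $n$ iterations satisfy Assumption 3.1 and (6) under $\tilde{\mathbb P}$, with parameters $(\sigma,\tilde\varsigma,\omega_*)$.

We may therefore sum (17) under $\tilde{\mathbb P}$. Since $\Phi_k\le C(1+R)$, (18) gives

$$\tilde{\mathbb E}_k\Big[\min_{j<n}Y_{k+j}\Big]\le C\Big(\frac{1+R}n+\sigma^2\Big)\le\frac{u_0}4$$

for large $n$ and small $\omega_\Sigma$. Markov's inequality proves (20) with $q=p^{3n}/2$.

**Part 3: global contraction.** By (19), $Y_j-Cj\sigma^2$ is a supermartingale. If $Y_k=u_0$ and $W_k\le R$, optional stopping and (20) give $\mathbb E_k[Y_{k+n}]\le(1-q/2)u_0+Cn\sigma^2$. If $Y_k<u_0$, then (19) gives $\mathbb E_k[Y_{k+n}]\le(1-\kappa_4)Y_k+Cn\sigma^2$. In the remaining case we use $Y_{k+n}\le u_0$. With $\kappa_5=\min\{\kappa_4,q/2\}$, all three cases yield

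$$\mathbb E_k[Y_{k+n}]\le(1-\kappa_5)Y_k+\frac{\kappa_5u_0}RW_k+Cn\sigma^2.$$

Iterating (12) and using (18) and (19), we also get

$$\mathbb E_k[W_{k+n}]\le(1-\kappa_1)^nW_k+C_3Y_k+Cn\sigma^2,$$

where $C_3$ depends on neither $n$ nor $R$.

Take $R=4C_3u_0$. Then take $n$ as in Part 2 with $(1-\kappa_1)^n\le1/4$, and set $b=2\kappa_5u_0/R$. The last two displays give

$$\mathbb E_k[Y_{k+n}+bW_{k+n}]\le(1-\kappa_5/2)Y_k+\tfrac34bW_k+C\sigma^2.$$

The values $W_0,\dots,W_{n-1}$ are bounded by a constant. Iterating along each residue class modulo $n$ and applying (11) proves the bound.

If $\sigma=0$, then $\sum_k\theta^{-k/2}(\chi_k^2+\Delta_k^2)<\infty$ almost surely. Since $\|x_{k+1}-x_k\|\le C\Delta_k$, the iterates converge R-linearly to a zero of $\chi$. ∎

**Remark 4.11.** The last inequality in Assumption 3.1 says that the function noise is not much *smaller* than the gradient noise. Some such condition is needed. Suppose function values are exact, $x_0$ is a strict saddle KKT point, and gradient noise ensures $\mathbb P_k(\bar K_k\le u)\le Lu$ for all $u>0$. While $x_k=x_0$, both trial points change the merit function by $O(\Delta_k^2)$. By (4) and (5), success then requires $\bar K_k\le C\Delta_k$. The probability of ever leaving $x_0$ is thus at most $CL\sum_k\Delta_0\gamma^{-k}$, which is below $1/2$ for small $\Delta_0$.

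### 4.3 Capped batch sizes

Let $f(x)=\mathbb E[F(x;\xi)]$, with $F(\cdot;\xi)$ twice continuously differentiable. Suppose that $\nabla F$ and $\nabla^2F$ are unbiased with bounded variance on $\Omega$. Suppose also that, on $\mathcal X$, the variance of $F$ is bounded away from zero and its third absolute central moment is bounded.

Let each of the five estimates in an iteration be an average over its own fresh batch of at most $N$ samples. The three function batches share a size $n_f$. The sizes are fixed before sampling and satisfy

$$n_h\ge n_0,\qquad n_f,n_g\ge\min\{N,\ n_0\Delta_k^{-2}\},\tag{21}$$

where $n_g$ and $n_h$ are the gradient and Hessian batch sizes and $n_0\le N$. This covers constant batches of size $N$. It also covers the rule of Fang et al. (2024, Section 3.1) truncated at $N$, when its failure probabilities are small.

**Corollary 4.12.** Suppose Assumptions 4.1 and 4.2 hold uniformly in $N$. For a sufficiently large constant $n_0$, Assumption 3.1 and (6) hold, and Theorem 4.9 applies with $\sigma^2=C/N$. In Setting (I) with $\mathcal X$ compact,

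$$\mathbb E[K_k^2+(\tau_k^+)^2]\le C(\theta^k+1/N).$$

With $N$ of order $\epsilon^{-2}$, Setting (II) therefore reaches $K_k\le\epsilon$ with $O(\epsilon^{-4})$ expected samples. Setting (I) with $\mathcal X$ compact reaches $\mathbb E[\chi_k^2]\le\epsilon^2$ with $O(\epsilon^{-2}\log(1/\epsilon))$ samples.

*Proof.* See Appendix A. ∎

No method can improve on the order $\epsilon^{-2}$. For $F(x;\xi)=\frac12\|x-\xi\|^2$ and linear constraints, solving (1) amounts to estimating a mean.

## 5 Lower Bounds with a Single Test

We keep Assumption 4.1 and drop Assumptions 3.1 and 4.2. In this section, $T_\epsilon=\inf\{k:K_k\le\epsilon\}$.

**Assumption 5.1.** There is a nondecreasing Lipschitz function $Q:[0,\infty)\to[1/2,1)$ with $Q(0)=1/2$ such that, given $\mathcal F_{k-0.5}$, the error in $\bar f(y_k^1)-\bar f(x_k)$ is at most $u$ with probability at most $Q(u)$, for all $u\ge0$.

This holds for independent centered Gaussian errors with variances bounded away from zero. In particular, it holds for averages of at most $N$ independent Gaussian evaluations of fixed variance.

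We use a standard coupling. After enlarging the probability space, $\mathcal S_k=\{\upsilon_k\le\mathbb P_k(\mathcal S_k)\}$, where each $\upsilon_k$ is uniform on $[0,1]$ and independent of the past. To construct it, draw $\upsilon_k$ uniformly below $\mathbb P_k(\mathcal S_k)$ on success and uniformly above it on failure.

**Theorem 5.2 (A lower bound on every problem).** Suppose Assumptions 4.1 and 5.1 hold, $K(x_0)>0$, and either $\alpha=0$ or $\|c(x_0)\|>r$. Then there is $\kappa>0$ such that

$$\mathbb E[K_k^2]\ge\frac\kappa{\sqrt k}\quad\text{for all }k\ge1,\qquad\mathbb E[T_\epsilon]=\infty\quad\text{for all }\epsilon<K(x_0).$$

*Proof.* Since $K$ is Lipschitz, it suffices to show that, for every small $b>0$, there is $\kappa_b>0$ with

$$\mathbb P\Big(\max_{j\le k}\|x_j-x_0\|\le b\Big)\ge\frac{\kappa_b}{\sqrt k}\quad\text{for all }k\ge1.\tag{22}$$

For small $b$, only test 1 is available in this ball. The true merit function changes by at most $C\Delta_k$ at $y_k^1$, and $\mathrm{Pred}_k<0$. So within the ball,

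$$\mathbb P_k(\mathcal S_k)\le Q(C\Delta_k)\le\min\{1-q,\ \tfrac12+L\Delta_k\}$$

for constants $q,L>0$. We may assume $4Lb\le1$.

We first prove an estimate for a simple random walk $X$ with $X_0=1$. Let $h=\lceil2\sqrt k\rceil$. The walk hits $2h$ before $0$ with probability $1/(2h)$. Before hitting either point, it visits each $i$ at most twice in expectation, and from $i$ it reaches $2h$ first with probability $i/(2h)$. Conditionally on reaching $2h$ first, the expected sum of $\gamma^{-X_j}$ before that time is therefore at most $\sum_{i\ge1}2i\gamma^{-i}$.

By Kolmogorov's inequality, the walk then stays above $h$ for $k$ more steps with probability at least $3/4$. These steps add at most $k\gamma^{-h}$ to the sum, which is bounded in $k$. Markov's inequality now gives a constant $C_\gamma$ with

$$\mathbb P\Big(\sum_{j<k}\gamma^{-X_j}\le C_\gamma\Big)\ge\frac3{16h}.\tag{23}$$

Choose $\ell$ with $\Delta_0\gamma^{1-\ell}C_\gamma\le b$. Let $X$ step down at time $j$ exactly when $\upsilon_{\ell+j}\le1/2$, and put $\delta_j=\Delta_0\gamma^{1-\ell-X_j}$. Consider the event that

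- $\upsilon_0,\dots,\upsilon_{\ell-1}>1-q$;
- $\sum_{j<k}\delta_j\le b$;
- $\upsilon_{\ell+j}\notin(\frac12,\frac12+L\delta_j]$ for all $j<k$.

Given a path of $X$ that satisfies the second condition, the third has probability at least $1-2Lb\ge1/2$. By (23), the event has probability at least $3q^\ell/(32h)$.

On this event, the first $\ell$ iterations fail. Induction then gives $\Delta_{\ell+j}\le\delta_j$ and $\|x_{\ell+j}-x_0\|\le\sum_{i<j}\delta_i\le b$ for $j\le k$, because each upward step of $X$ forces a failure. This proves (22). ∎

Theorem 5.2 shows that the condition on $r$ in Assumption 4.2 cannot simply be removed. Its proof uses long excursions of the radius, which can be rare when the noise is small. The next result shows that the slowdown can also be typical.

Let $\psi$ be smooth and compactly supported, with $\psi(u)=-u$ on $[-2,2]$. For $x=(x',x'')\in\mathbb R^2$, define

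$$f_\epsilon(x)=2\psi(\epsilon x')+\tfrac12(x'')^2,\qquad c(x)=x'',\qquad x_0=0.$$

**Theorem 5.3 (Separation in complexity).** Run the method on these problems with exact gradients and Hessians, and with i.i.d. centered Gaussian function errors of a sufficiently small fixed positive variance. For all small $\epsilon$, the following hold with $C$ independent of $\epsilon$.

(a) With two tests, as in Setting (II), $\mathbb E[T_\epsilon]\le C\epsilon^{-2}$.

(b) With one test, that is, $\alpha=0$, we have $\mathbb P(T_\epsilon\le u\epsilon^{-4})\le C\sqrt u$ for all $u\in(0,1]$.

*Proof.* The iterates are feasible, $\|\bar H_k\|=1$, and the merit parameter never changes. So Assumption 4.1 holds uniformly in $\epsilon$, and (a) follows from Theorem 4.9 with $\sigma=\varsigma=0$.

For (b), let $T'$ be the first $k$ with $\|x_k\|>1/\epsilon$. Before $T'$ we have $K_k=2\epsilon$, so $T_\epsilon\ge T'$. During this period, (3) forbids success when $\Delta_k>2\epsilon/\eta$. Otherwise, success has probability at most $Q(2\epsilon\Delta_k)\le\frac12+b$, where $b=C\epsilon^2$.

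Let $\Delta'=O(\epsilon)$ be the smallest number of the form $\Delta_0\gamma^{-j}$ that exceeds $2\epsilon/\eta$. The radius first falls to $\Delta'$ while the iterate stays fixed. Restart the clock there, which can only decrease $T_\epsilon$, and write $\Delta_k=\Delta'\gamma^{-J_k}$.

Define a walk with $X_0=0$ that always moves from $0$ to $1$. Elsewhere it moves down if $\upsilon_k\le\frac12+b$ and up otherwise. The numbers $J_k$ and $X_k$ have the same parity. When they are equal, $J$ can move down only if $X$ does. Hence $J_k\ge X_k$ up to time $T'$.

Let $L_n$ count the visits of $X$ to $0$ before time $n$. The drift of $X^2$ is at most $1$, and that of $X$ is at least $\mathbf 1_{\{X=0\}}-2b$. Thus

$$\mathbb E[L_n]\le\mathbb E[X_n]+2bn\le\sqrt n+2bn.$$

The drift of $\gamma^{-X}$ is at least $-1$ at $0$, and at least $(\frac{\gamma+\gamma^{-1}}2-1)\gamma^{-X}$ elsewhere. Since $\gamma^{-X_n}\le\gamma^{-X_0}$, we get $\mathbb E\sum_{k<n}\gamma^{-X_k}\le C\,\mathbb E[L_n]$.

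If $T'\le n$, then $\Delta'\sum_{k<n}\gamma^{-X_k}\ge1/\epsilon$. Markov's inequality gives $\mathbb P(T_\epsilon\le n)\le C\epsilon^2(\sqrt n+\epsilon^2n)$. Taking $n=\lfloor u\epsilon^{-4}\rfloor$ proves (b). ∎

## 6 Conclusion

Under persistent, independent function noise, the second ratio test of TR-SQP-STORM determines whether the radius recovers after becoming too small. With that test always enabled, the attainable accuracy depends only on the gradient noise, and convergence on strict saddle problems is linear. Without it, the expected running time under Gaussian noise is infinite. This supports enabling the second test at all iterates, including those far from feasibility.

Our second-order results do not cover degenerate saddle points, and the constants in Theorem 4.10 deteriorate quickly as $\Sigma$ grows. We also keep the boundedness assumptions on the merit parameter and the Hessian estimates, and we do not treat common random numbers.

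## Appendix A. Proof of Corollary 4.12

Fix $\omega\in(0,1]$. We verify Assumption 3.1 and (6) with $\sigma=\varsigma=CN^{-1/2}$ for large $n_0$.

The variance bounds and (21) give

$$\mathbb E_k[E_k^g]\le C(N^{-1/2}+n_0^{-1/2}\Delta_k),\qquad\mathbb E_k[E_k^h]\le Cn_0^{-1/2}.$$

This proves (i).

For (ii), condition on $\mathcal F_{k-0.5}$, and let $\bar F^0,\bar F^1,\bar F^2$ be the averages of $F$ over the three function batches. The variables $\zeta_k^i=\bar F^i(x_k)-f(x_k)$ are i.i.d. The remainders are

$$e_k^i=\int_0^1(\nabla\bar F^i-\nabla f)\big(x_k+u(y_k^i-x_k)\big)^T(y_k^i-x_k)\,du.$$

Therefore

$$\mathbb E|e_k^i|\le C\Delta_kn_f^{-1/2}\le C(N^{-1/2}\Delta_k+n_0^{-1/2}\Delta_k^2).$$

The difference $\zeta_k^1-\zeta_k^0$ averages $n_f$ centered i.i.d. variables, with variance bounded below and third absolute moment bounded above. By the Berry–Esseen theorem, its standardized distribution function is uniformly within $Cn_f^{-1/2}$ of the standard normal one. Since $n_0/C\le n_f\le N$,

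$$\mathbb P(|\zeta_k^1-\zeta_k^0|<\varsigma^{3/2})\le C(N^{-3/4}n_f^{1/2}+n_f^{-1/2})\le Cn_0^{-1/4}.$$

This proves (ii) for large $n_0$.

For large $n_0$, Chebyshev's inequality gives (6) and the hypothesis of Theorem 4.10 with $\Sigma=1$. The stated bounds now follow from Theorems 4.9 and 4.10, since each iteration uses at most $5N$ samples. ∎
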